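\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hz}{\mathbb{H}^0}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\one}{\bm{1}}
\newcommand{\I}{\mathds{1}}
\newcommand{\eps}{\epsilon}

\title{Multi-Player Stopping Games with Inherited Exercise Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
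\maketitle

\begin{abstract}
We construct a Dynkin game for any number of players whose payoffs depend only on the players' decisions and on the realised payoff paths. A player who leaves sells his position to the others at the exercise price, and they inherit its exercise rights. In continuous time, every player and every coalition has a value in pure strategies. This is proved for any irreducible redistribution matrix, integrable terminal payoffs and càdlàg exercise prices with integrable supremum, under the analogue of the usual order condition. No Mokobodzki condition is needed. On finitely many dates there is an exact optimal equilibrium, and for Guo's weights the value is that of his recursively defined game.

A converse is proved for zero-sum quitting contracts with finitely many dates and actions. Suppose that such a contract has a pure optimal equilibrium in every subgame of every finite model, and spreads the cost of a first exit over all remaining players. Then it has the value of an inheritance game with path-dependent weights and, for almost all probabilities, the same equilibrium payoffs state by state. With at least three players and two exercise dates, it cannot limit each player to a single quitting decision.

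\medskip
\noindent\textbf{Keywords:} Dynkin game, quitting game, optimal equilibrium, game option, oblique reflection.\\
\noindent\textbf{AMS Subject Classification:} 91A06, 91A15, 91A55, 60G40, 91G20.
\end{abstract}

\section{Introduction}

The two player stopping game of Dynkin \cite{dynkin} has two features which make it suitable as a contract. Its payoffs are read off the realised paths, so the parties need not agree on a probabilistic model. It also has a value in every model, provided that the payoffs are ordered and mildly regular. In continuous time this was proved by Bismut \cite{bismut} under Mokobodzki's condition, and by Lepeltier and Maingueneau \cite{lm} without it. The game options of Kifer \cite{kifer} rest on both features.

Most work on stopping games with more players concerns Nash equilibria; see, for example, \cite{hh11,hobson,sst,sv}. A Nash equilibrium payoff need not be guaranteed, so it cannot in general be hedged. Guo \cite{guo} therefore asked for an \emph{optimal equilibrium}, in which each player secures his payoff against all the others. He obtained one in a single period game where the cost of exercise is shared among the remaining players, and identified the value as a projection. Guo and Rutkowski \cite{gr14,gr16} extended this to affine sharing rules. In \cite{grprice} they derived arbitrage prices from optimal equilibria, and posed the problem of describing large classes of games which have them.

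In the stochastic multiple period games of these papers, one of the two features is lost. The games with a value are recursive: the payoff at exercise is defined through the value of the continuation game. The contract in \cite{grprice} accordingly refers to its own market price, and the continuous time games of Nie and Rutkowski \cite{nr} are built from the solution of a reflected backward equation. The quitting game of \cite{guo}, where players leave one by one, has pathwise payoffs. However, it can fail to have even a pure Nash equilibrium with three players and two states \cite[Remark 5.10]{guo}.

This paper gives a game with both features. The contract is divided into tranches. A player who is overweight in a tranche may sell the excess, at the exercise price, to those who are underweight. The buyers receive the tranche itself, including the right to sell it again. With two players this is Dynkin's game, and with a single exercise date it contains Guo's single period game.

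The main results are Theorems \ref{thmcont} and \ref{thmconverse}. Theorem \ref{thmcont} shows that the continuous time game has a value, additive over coalitions, and pure $\eps$-optimal equilibria. The redistribution matrix is assumed irreducible, the exercise prices are càdlàg, and the payoffs satisfy the integrability and order conditions \eqref{eqint} and \eqref{eqorder}. For càdlàg payoffs, this extends the theorem of Lepeltier and Maingueneau to any number of players. The value is the limit of the discrete time values, which include those of Guo's recursive game (Theorem \ref{thmdisc} and Remark \ref{remproj}).

Theorem \ref{thmconverse} is a converse for zero-sum quitting contracts with finitely many dates and actions. It assumes that pure optimal equilibria exist in all subgames of all finite models, and that a first exit affects every remaining player. The contract must then reproduce the value of an inheritance game, and generically its equilibrium payoffs. With at least three players and two exercise dates, one stopping time per player is never enough. So within this class, no change of the payoff formula alone repairs the quitting game.

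Several ingredients are borrowed. Puttable tranches appear in \cite{grprice}, where they are returned to the issuer and the loss is computed from market prices. The complementarity problem in subsection \ref{secdisc} is that of \cite{gr16}, and the reflected equation in subsection \ref{seccont} is of the type studied in \cite{nr,rama}. We solve it with coupled Snell envelopes, as in \cite{bismut} and in optimal switching \cite{dhp}; see also the randomised switching problems of \cite{bcr}. Solving only up to a stopping time is in the spirit of the local methods of \cite{hh05,kr}. The mixing argument in the converse is related to the fact that strictly competitive games are affinely zero-sum \cite{adp}.

Section \ref{secopt} recalls the solution concept. Section \ref{secgame} defines the game, section \ref{secvalue} constructs its value, and section \ref{secconverse} proves the converse. The longer auxiliary proofs are in the appendix.

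\section{Optimal Equilibrium}\label{secopt}

Consider a game with finitely many players, in which player $p$ has expected payoff $V_p(s)$ under the strategy profile $s$. All strategies in this paper are pure. The case $\eps=0$ of the next definition is from \cite{guo}.

\begin{definition}[Optimal Equilibrium, Value]
A profile $s^*$ is an \emph{$\eps$-optimal equilibrium} if, for all $p$, $s_p$ and $s_{-p}$,
\[
V_p(s_p^*,s_{-p})+\eps\geq V_p(s^*)\geq V_p(s_p,s_{-p}^*)-\eps.
\]
For $\eps=0$ it is an \emph{optimal equilibrium}. A coalition $\mathcal C$ has \emph{value} $w$ if
\[
\sup_{s_{\mathcal C}}\inf_{s_{-\mathcal C}}\sum_{p\in\mathcal C}V_p(s)=\inf_{s_{-\mathcal C}}\sup_{s_{\mathcal C}}\sum_{p\in\mathcal C}V_p(s)=w.
\]
\end{definition}

An optimal equilibrium pays each player his value. In a constant sum game, it is enough to find individual guarantees which add up to the total.

\begin{proposition}\label{propguar}
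Let $\sum_pV_p(s)=\sum_pw_p$ for all $s$. Suppose that, for every $\eps>0$, each player $p$ has a strategy which yields at least $w_p-\eps$ whatever the others do. Then each coalition $\mathcal C$ has value $\sum_{p\in\mathcal C}w_p$, and $\eps$-optimal equilibria exist for all $\eps>0$. Strategies which achieve this with $\eps=0$ form an optimal equilibrium.
\end{proposition}
\begin{proof}
Let there be $n$ players. Using these strategies, $\mathcal C$ secures $\sum_{\mathcal C}w_p-|\mathcal C|\eps$. Its complement can hold it to $\sum_{\mathcal C}w_p+(n-|\mathcal C|)\eps$. This gives the value. Taking $\mathcal C=\{p\}$ shows that the strategies form an $n\eps$-optimal equilibrium.
\end{proof}

\section{Quitting Games with Inheritance}\label{secgame}

In the recursive game of \cite{guo}, suppose that player $k$ alone exercises. He receives $X_k$ in place of his continuation value $C_k$, and each other player $j$ pays a share $q_{kj}$ of $X_k-C_k$. Player $j$ bears the same loss if he buys $q_{kj}$ units of the position of player $k$ at the unit price $X_k$. This second description does not mention $C_k$, and it is the one we make into a rule.

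Let $\Mset=\{1,\ldots,m\}$ with $m\geq2$. We write $\one$ for the vector of ones, $\one_k$ for the $k$-th unit vector, $|\cdot|$ for the $\ell^1$ norm, and $\Hz=\{\bm y\in\R^m:\one\cdot\bm y=0\}$. For a stochastic matrix $Q=[q_{kj}]$ with zero diagonal, put
\[
G=I-Q^\top,\qquad \bm d_k=G\one_k=\one_k-\sum_jq_{kj}\one_j.
\]
If $Q$ is irreducible, the following facts are standard. The kernel of $G$ is spanned by a strictly positive vector $\bm\nu$, so any $m-1$ of the $\bm d_k$ are linearly independent. The range of $G$ is $\Hz$, and we fix a linear map $B$ with $GB\bm y=\bm y$ on $\Hz$. For $\Eset\subsetneq\Mset$, the submatrix $Q_{\Eset\Eset}$ has spectral radius less than one, so $(I-Q_{\Eset\Eset})^{-1}$ exists and is non-negative.

We work on $(\Omega,\Filt,\mathbb P)$ with a filtration $(\Filt_t)_{t\in[0,T]}$ satisfying the usual conditions, with $\Filt_0$ trivial.

\begin{definition}[Inheritance Game]\label{defgame}
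The game $\Gm$ has the following inputs:
\begin{itemize}
\item One unit of each \emph{tranche} $k\in\Mset$, and a non-empty set $\Kset\subseteq\Mset$ of exercisable tranches;
\item An irreducible stochastic matrix $Q$ with zero diagonal;
\item Adapted càdlàg \emph{exercise prices} $X_{k,t}$ on $[0,T]$, with the convention $X_k=0$ for $k\notin\Kset$, and an $\Filt_T$-measurable vector $\bm P_T$ of \emph{terminal payoffs};
\item Finitely many players, ranked by priority, whose initial \emph{holdings} $\bm h^p\in[0,1]^m$ add up to $\one$. In the \emph{standard allocation} there are $m$ players, and player $k$ holds $\one_k$.
\end{itemize}
It is played as follows.
\begin{enumerate}
\item The \emph{excess} in tranche $k$ of a player holding $\bm h$ is
\[
e_k(\bm h)=\bm h\cdot\bm d_k=h_k-\sum_jq_{kj}h_j.
\]
The excesses of all players in a given tranche add up to zero.
\item When a player \emph{puts} tranche $k$ at time $t$, he sells $e_k(\bm h)^+$ units of it at the unit price $X_{k,t}$. The players with negative excess in $k$ buy these units, in proportion to the sizes of their excesses.
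\item An \emph{order} is a set $\Eset\subseteq\Kset$. It is executed instantly, by putting the tranches of $\Eset$ cyclically and passing to the limit. The limit exists because the seller's holdings decrease and all other holdings increase.
\item A \emph{strategy} is a finite sequence $(\tau_i,\Eset_i)_{i\leq n}$ of any deterministic length. Here $\tau_1\leq\cdots\leq\tau_n\leq T$ are stopping times and $\Eset_i$ is an $\Filt_{\tau_i}$-measurable order. Simultaneous orders are executed by priority, and those of one player in his own sequence. Orders at time $T$ are void.
\item Let $\bm h_t$ be a player's holdings after all orders at times up to and including $t$, with $\bm h_{0-}$ his initial holdings. His \emph{payoff} is
\[
\Pi=\bm h_T\cdot\bm P_T-\sum_{0\leq t<T}\Delta\bm h_t\cdot\bm X_t,
\]
and his expected payoff is $V=\E\,\Pi$.
\end{enumerate}
\end{definition}

The payoffs add up to $\one\cdot\bm P_T$, and $\Pi$ does not involve $\mathbb P$. Throughout we assume
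\begin{equation}\label{eqint}
\E|\bm P_T|<\infty,\qquad \E X^*<\infty,\quad\text{where } X^*=\sum_k\sup_t|X_{k,t}|.
\end{equation}
Let $\bm P_t$ be the càdlàg version of $\E(\bm P_T\,|\,\Filt_t)$. When $\Kset=\Mset$, and only then, we also assume the \emph{order condition}
\begin{equation}\label{eqorder}
g_t:=\one\cdot(\bm P_t-\bm X_t)\geq0,\qquad 0\leq t<T.
\end{equation}
In the zero-sum case $\one\cdot\bm P_T=0$, this is the pathwise condition $\one\cdot\bm X_t\leq0$.

\subsection{Properties of Holdings}

Trades are limited to excesses for a reason. Once a player has removed his excess in a tranche, the other players cannot give it back to him.

\begin{lemma}[Holdings]\label{lemhold}
Fix a player, with holdings $\bm h$.
\begin{enumerate}
\item His own order $\Eset$ can only decrease $\bm h$, and only in the coordinates in $\Eset$. Afterwards $e_k(\bm h)\leq0$ for all $k\in\Eset$.
\item An order of another player can only increase $\bm h$, and only in the coordinates in $\Kset$. It increases none of the numbers $e_k(\bm h)^+$.
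\item Holdings of the form $c\one$ never change. If $\Kset=\Mset$, his order $\Mset$ leaves him with holdings of this form.
\item There is a constant $C_Q$, depending only on $Q$, such that he sells at most $C_Q$ units in total during any period in which all his orders omit some fixed tranche.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{appbasic}.
\end{proof}

\subsection{Two Player and Single Period Cases}

Let $m=2$, $\Kset=\Mset$ and $P_{1,T}+P_{2,T}=0$, with the standard allocation. The first player to put his tranche is left with $\bm0$ and his opponent with $\one$, so trading ends. Player 1 receives $X_{1,t}$ if he puts first, $-X_{2,t}$ if player 2 does, and $P_{1,T}$ if neither does. This is Dynkin's game, and \eqref{eqorder} is the familiar condition $X_1\leq-X_2$.

For general $m$, fix a vector $\bm x$ of exercise prices and a set $\Eset\subsetneq\Mset$. Let $\pi_\Eset(\bm c)$ be the unique vector in $\bm c+\operatorname{span}\{\bm d_k:k\in\Eset\}$ which agrees with $\bm x$ on $\Eset$. This is the payoff function of the affine games in \cite{gr16}.

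\begin{proposition}[Single Exercise Date]\label{propsingle}
Take the standard allocation. Suppose that the players in $\Eset\subseteq\Kset$, $\Eset\neq\Mset$, each submit the order $\Kset$ at time $t<T$, and that there are no other orders. Then these players are left with no holdings, and the payoff vector is $\pi_\Eset(\bm P_T)$ with $\bm x=\bm X_t$.
\end{proposition}
\begin{proof}
Tranches outside $\Eset$ are never traded. After his order, a player $k\in\Eset$ therefore has holdings supported in $\Eset$ with $\bm h_\Eset\leq Q_{\Eset\Eset}\bm h_\Eset$. Hence $\bm h=\bm0$, and his payoff is $x_k$.

A player $j\notin\Eset$ has $e_k\leq0$ for $k\in\Eset$ throughout, by Lemma \ref{lemhold}(2). Excesses add up to zero, so his final holdings satisfy $\bm h\cdot\bm d_k=0$ for $k\in\Eset$. With $\bm u=\pi_\Eset(\bm P_T)$, his payoff is
\[
\bm h\cdot\bm P_T-\sum_{k\in\Eset}h_kx_k=\bm h\cdot\bm u-\sum_{k\in\Eset}h_kx_k=u_j.\qedhere
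\]
\end{proof}

\begin{remark}[Guo's Weights]\label{remweights}
Let $a_k>0$, $\sum_ka_k=1$ and $q_{kj}=a_j/(1-a_k)$ for $j\neq k$. Then $\bm d_k=(\one_k-\bm a)/(1-a_k)$, and
\[
[\pi_\Eset(\bm c)]_j=c_j-\frac{a_j}{1-\sum_{i\in\Eset}a_i}\sum_{i\in\Eset}(x_i-c_i),\qquad j\notin\Eset.
\]
This is the payoff in \cite{guo}. Weights with sum less than one are covered by adding the dummy player of that paper as a tranche outside $\Kset$.
\end{remark}

\section{Construction of Value}\label{secvalue}

\subsection{Discrete Time Games}\label{secdisc}

For $\D=\{0=t_0<\cdots<t_n=T\}$, let $\Gm^\D$ be the game in which orders may only be placed at times in $\D$. Its value is built from the following complementarity problem (cf.\ \cite{cps,gr16}).

\begin{lemma}\label{lemlcp}
Let $\bm c,\bm x\in\R^m$, with $\one\cdot\bm x\leq\one\cdot\bm c$ if $\Kset=\Mset$. There are $\bm u$ and $(\ell_k)_{k\in\Kset}$ such that
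\begin{equation}\label{eqlcp}
\bm u=\bm c+\sum_{k\in\Kset}\ell_k\bm d_k,\qquad \ell_k\geq0,\quad u_k\geq x_k,\quad \ell_k(u_k-x_k)=0\quad(k\in\Kset).
\end{equation}
They can be chosen as Borel functions of $(\bm c,\bm x)$ with at most linear growth.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{appbasic}.
\end{proof}

Write $\bm u=\Phi_{\bm x}(\bm c)$, and define
\begin{equation}\label{eqrec}
\bm U^\D_T=\bm P_T,\qquad \bm C_{t_i}=\E\big(\bm U^\D_{t_{i+1}}\,\big|\,\Filt_{t_i}\big),\qquad \bm U^\D_{t_i}=\Phi_{\bm X_{t_i}}(\bm C_{t_i}).
\end{equation}
By backward induction these vectors are integrable and $\one\cdot\bm U^\D_{t_i}=\one\cdot\bm C_{t_i}=\one\cdot\bm P_{t_i}$. So the lemma applies at every step.

\begin{theorem}[Value in Discrete Time]\label{thmdisc}
Assume \eqref{eqint}, and \eqref{eqorder} if $\Kset=\Mset$. Let $s^\D$ be the strategy which submits the order $\{k\in\Kset:U^\D_{k,t_i}=X_{k,t_i}\}$ at each $t_i<T$. In $\Gm^\D$, a player who has initial holdings $\bm h$ and uses $s^\D$ receives
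\begin{equation}\label{eqdisc}
\Pi\geq\bm h\cdot\bm U^\D_0+\sum_{i<n}\bm h_{t_i}\cdot\big(\bm U^\D_{t_{i+1}}-\bm C_{t_i}\big),
\end{equation}
whatever the others do. His value is $\bm h\cdot\bm U^\D_0$, and the profile in which everyone uses $s^\D$ is an optimal equilibrium.
\end{theorem}
\begin{proof}
Drop the superscript. Summation by parts gives
\[
\Pi=\bm h\cdot\bm U_0+\sum_{i<n}\Delta\bm h_{t_i}\cdot(\bm U_{t_i}-\bm X_{t_i})+\sum_{i<n}\bm h_{t_i}\cdot(\bm U_{t_{i+1}}-\bm U_{t_i}).
\]
The player sells tranche $k$ only when $U_k=X_k$, and buys it only when $U_k\geq X_k$. So the first sum is non-negative.

If $\ell_k>0$ at time $t_i$, then $k$ belongs to his order. By Lemma \ref{lemhold}(1) and (2), $e_k(\bm h_{t_i})\leq0$. Hence
\[
\bm h_{t_i}\cdot(\bm U_{t_i}-\bm C_{t_i})=\sum_{k\in\Kset}\ell_ke_k(\bm h_{t_i})\leq0,
\]
which proves \eqref{eqdisc}. The sum in \eqref{eqdisc} has mean zero, and the guarantees $\bm h^p\cdot\bm U_0$ add up to $\one\cdot\bm P_0$. Proposition \ref{propguar} completes the proof.
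\end{proof}

The proof works for any solution of \eqref{eqlcp}. Applied to a deterministic game with one period, it shows that $\bm u$ in \eqref{eqlcp} is unique. It also works from any date and any allocation, and uses only the matrix in force at the current date. So on a finite probability space, $Q$ may be replaced by an adapted sequence of irreducible matrices $Q_t$.

\begin{remark}\label{remproj}
Take the weights of Remark \ref{remweights} and the inner product $\langle\bm y,\bm z\rangle=\sum_iy_iz_i/a_i$. Then $\langle\bm d_k,\bm z\rangle=z_k/(a_k(1-a_k))$ for $\bm z\in\Hz$. So \eqref{eqlcp} gives $\langle\bm u-\bm c,\bm y-\bm u\rangle\geq0$ for all $\bm y$ with $\one\cdot\bm y=\one\cdot\bm c$ and $y_k\geq x_k$ on $\Kset$. Thus $\Phi_{\bm x}(\bm c)$ is the projection of $\bm c$ onto this set, and \eqref{eqrec} is the recursion of \cite[Theorem 5.5]{guo}.

The counterexample in \cite[Remark 5.10]{guo} has equal weights, terminal payoffs $[0,5,-5]$ and $\bm X_0=[2.1,3.5,-50]$. The vector $\bm X_1$ is $[-50,-50,-5.05]$ or $[4,-50,-50]$, with equal probabilities. For these data $\bm C_0=[2,4,-6]$, and the inheritance game has the value $[2.1,3.95,-6.05]$.
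\end{remark}

\subsection{Continuous Time Games}\label{seccont}

We return to $\Gm$, where orders may be placed at arbitrary stopping times. Holdings are bounded and change at a bounded number of stopping times. So for a martingale $\bm M$, the integral $\int\bm h_{t-}\cdot d\bm M_t$ is a finite sum, and it has mean zero by optional sampling.

\begin{theorem}[Value in Continuous Time]\label{thmcont}
In the game of Definition \ref{defgame}, assume \eqref{eqint}, and \eqref{eqorder} if $\Kset=\Mset$. There is a vector $\bm v$ with $\one\cdot\bm v=\one\cdot\bm P_0$, independent of the allocation and the priorities, which has the following properties.
\begin{enumerate}
\item For every $\eps>0$ there are a strategy $s^\eps$, a martingale $\bm M$ and a random variable $R\geq0$ with $\E R\leq\eps$, such that any player who has initial holdings $\bm h$ and uses $s^\eps$ receives
\begin{equation}\label{eqhedge}
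\Pi\geq\bm h\cdot\bm v+\int_{(0,T]}\bm h_{t-}\cdot d\bm M_t-R
\end{equation}
almost surely, whatever the others do.
\item A player or coalition with total initial holdings $\bm h$ has the value $\bm h\cdot\bm v$. There are $\eps$-optimal equilibria for all $\eps>0$.
\item $\bm U_0^\D\to\bm v$ as the mesh of $\D$ tends to zero.
\end{enumerate}
\end{theorem}

The continuous time version of \eqref{eqrec} is an obliquely reflected backward equation. It need not have a solution on $[0,T]$. For instance, if $\Kset=\Mset$ and $g\equiv0$, a solution must equal $\bm X$ before $T$, and $\bm X$ need not be a semimartingale. We therefore solve it only up to a time at which it is cheap to stop playing.

\begin{definition}[Local Solution]\label{deflocal}
A \emph{local solution} consists of a stopping time $\rho\leq T$ and a process $\bm U=\bm U_0+\bm N-G\bm L$. Here $\bm N$ is a càdlàg martingale on $[0,T]$, and $\bm L$ is adapted, càdlàg, non-decreasing and integrable. Both start at $\bm0$, and $L_k=0$ for $k\notin\Kset$. It is required that:
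\begin{enumerate}
\item $U_{k,t}\geq X_{k,t}$ for $k\in\Kset$, $t\leq\rho$ and $t<T$;
\item $\int_{(0,\rho]}(U_{k,t-}-X_{k,t-})\,dL_{k,t}=0$ for $k\in\Kset$;
\item $\one\cdot\bm U_t=\one\cdot\bm P_t$ for $t\leq\rho$, and $\bm U_T=\bm P_T$ on $\{\rho=T\}$.
\end{enumerate}
The \emph{exit cost} at a stopping time $\sigma\leq\rho$ is
\[
\Gamma_\sigma=\begin{cases}g_\sigma\I_{\{\sigma<T\}},&\Kset=\Mset,\\ \big(|\bm U_\sigma|+|\bm P_T|+X^*\big)\I_{\{\sigma<T\}},&\Kset\neq\Mset.\end{cases}
\]
\end{definition}

The theorem rests on two lemmas. The first supplies local solutions, and the second turns them into strategies with finitely many orders.

\begin{lemma}[Existence]\label{lemexist}
For every $\eps>0$ there is a local solution with $\E\Gamma_\rho\leq\eps$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{appexist}.
\end{proof}

\begin{lemma}[Verification]\label{lemverify}
Given a local solution and $\eps>0$, there are a strategy, a martingale $\bm M$ and a random variable $R\geq0$ with $\E R\leq\E\Gamma_\rho+\eps$, such that \eqref{eqhedge} holds with $\bm U_0$ in place of $\bm v$. They do not depend on the allocation, the priorities or the other players' strategies.
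\end{lemma}
\begin{proof}
The player sells tranche $k$ whenever $U_k-X_k$ is small. A smaller threshold leads to more orders, but Lemma \ref{lemhold}(4) bounds the volume sold independently of the threshold. The full argument is in Appendix \ref{appverify}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcont}]
By the two lemmas, for each $\eps>0$ Statement 1 holds with some vector $\bm u^\eps$ in place of $\bm v$, where $\one\cdot\bm u^\eps=\one\cdot\bm P_0$. In the standard allocation, let player $k$ use the strategy for $\eps$, and let the others use the strategy for $\eps'$. The expected payoffs add up to $\one\cdot\bm u^{\eps'}$, so
\[
u_k^\eps\leq u_k^{\eps'}+\eps+(m-1)\eps'.
\]
Hence $\bm u^\eps$ converges to some $\bm v$ as $\eps\to0$. Adding $|\bm u^\eps-\bm v|$ to $R$ and relabelling $\eps$ gives Statement 1. Statement 2 follows by taking expectations and applying Proposition \ref{propguar}.

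For Statement 3, take the standard allocation and give player $k$ the highest priority. Let the others use $s^\D$. Write $s^\eps=(\tau_i,\Eset_i)_{i\leq n}$, and form a strategy $s'$ of $\Gm^\D$ by rounding each $\tau_i$ up to $\tau_i'\in\D$. Let $\Pi$ and $\Pi'$ be the payoffs of player $k$ under $s^\eps$ and $s'$. Then $\E\Pi\geq v_k-\eps$ by Statement 1. Also $\E\Pi'\leq U^\D_{k,0}$, by Theorem \ref{thmdisc} applied to the other players.

Suppose that no $\tau_i$ lies strictly between the last two points of $\D$. For each $\omega$ this is true once the mesh is small. Because player $k$ has priority, the same orders are then executed in the same sequence in both plays. Only the prices of his own sales differ, so
\[
|\Pi-\Pi'|\leq\sum_{i\leq n}|\bm X_{\tau_i'}-\bm X_{\tau_i}|.
\]
This tends to zero by right continuity. In either play he sells at most $n$ units of each tranche, and hence buys at most $n+1$. So both payoffs are bounded by $(2n+1)X^*+|\bm P_T|$, and dominated convergence gives $\liminf U^\D_{k,0}\geq v_k-\eps$. This holds for all $k$ and $\eps$. Since $\one\cdot\bm U^\D_0=\one\cdot\bm v$, it follows that $\bm U^\D_0\to\bm v$.
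\end{proof}

\begin{remark}
One cannot take $\eps=0$ in general, even for $m=2$. If $X_{1,t}=t$, $X_{2,t}=-2T$ and $\bm P_T=\bm0$, the value $T$ of player 1 is not attained.
\end{remark}

\begin{remark}
If $\mathbb P$ is the martingale measure of a complete market and all amounts are discounted, then \eqref{eqhedge} describes a super-hedge. The player replicates $R$ and holds the position $-\bm h_{t-}$ in $\bm M$. The hedge depends on the other players only through his own current holdings, and the exercise policy $s^\eps$ does not depend on them at all.
\end{remark}

\section{Necessity of Inheritance}\label{secconverse}

In \cite[Proposition 3.4]{guo}, the weights of the single period game are derived from the requirement that it be competitive for all payoffs. We now ask the corresponding question for a whole dynamic contract. In this section $m\geq3$, $\Kset=\Mset$, and the exercise dates are $0,\ldots,T-1$. A \emph{path} is a sequence $(\bm x_0,\ldots,\bm x_{T-1},\bm p)$ with $\one\cdot\bm x_t<0$ and $\bm p\in\Hz$.

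\begin{definition}[Quitting Contract]\label{defcontract}
In a \emph{quitting contract}, the $m$ players choose actions simultaneously at each date, from finite sets which may depend on earlier actions. The payoff vector lies in $\Hz$ and is a function of all the actions and the path. It is subject only to the following rules.
\begin{enumerate}
\item Until someone has quit, the available actions are ``stay'' and ``quit''. If nobody ever quits, the payoff vector is $\bm p$.
\item Suppose that the first players to quit do so at date $t$ and form the set $\Eset$. Each $k\in\Eset$ receives exactly $x_{k,t}$ if $\Eset\neq\Mset$, and at least $x_{k,t}$ if $\Eset=\Mset$.
\end{enumerate}
The contract is \emph{one-shot} if every player chooses only between staying and quitting, and has no choices after he has quit.

A \emph{finite model} is a finite filtered probability space, with $\Filt_0$ trivial and no null states, carrying an adapted random path $(\bm X_0,\ldots,\bm X_{T-1},\bm P_T)$. At date $t$ the players observe $\Filt_t$ and all earlier actions. The contract is \emph{solvable} if every subgame in every finite model has an optimal equilibrium.
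\end{definition}

\begin{remark}
The inheritance game gives a solvable quitting contract. Take the standard allocation and allow one order per player and date. Up to and including the date of the first trade, allow only the orders $\emptyset$ and $\Mset$. Rule 2 follows from Proposition \ref{propsingle} and Lemma \ref{lemhold}(3); if everyone quits, the last player in priority receives the residual, which exceeds his exercise price.

The restriction does not affect the guarantees of Theorem \ref{thmdisc}. A player $k$ with $U_{k,t}=X_{k,t}$ secures $U_{k,t}$ by quitting. Any other player already has non-positive excess in every tranche of the prescribed order, so he can stay.
\end{remark}

Now take any solvable contract, and fix a date $t$ and prices $\bm x_0,\ldots,\bm x_t$. A \emph{continuation} $\mu$ is a finite model which starts with these prices and has $\Filt_t$ trivial. Conditioning a finite model on an atom of $\Filt_t$ gives a continuation of the prices seen on that atom.

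Suppose that nobody has quit before $t$. Let $\bm A^\Eset(\mu)$ be the expected value vector of the subgame at date $t+1$ after the set $\Eset$ quits at $t$. At date $T$, the value vector means the payoff vector. Put $\bm C=\bm A^\emptyset$. The next proposition shows that linear redistribution is forced, although nothing of the kind was assumed.

\begin{proposition}[Linear Redistribution]\label{proplinear}
For a solvable contract there is a unique stochastic matrix $Q_t$ with zero diagonal, depending only on $t$ and $\bm x_0,\ldots,\bm x_t$, such that in every continuation
\[
\bm A^{\{k\}}=\bm C+(x_{k,t}-C_k)\bm d_k,\qquad k\in\Mset.
\]
If $Q_t$ is irreducible, then $\bm A^\Eset=\pi_\Eset(\bm C)$ for all $\Eset\subsetneq\Mset$, and the value at date $t$ is $\Phi_{\bm x_t}(\bm C)$. Here $\bm d_k$, $\pi_\Eset$ and $\Phi$ are formed from $Q_t$ and $\bm x_t$.
\end{proposition}
\begin{proof}
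The proof is given in Appendix \ref{applinear}.
\end{proof}

Call a solvable contract \emph{non-degenerate} if all off-diagonal entries of all the matrices $Q_t$ are positive. This says that a first exit affects every remaining player. It corresponds to the assumption of non-zero weights in \cite{guo}.

\begin{theorem}[Necessity of Inheritance]\label{thmconverse}
Consider a solvable, non-degenerate quitting contract with $m\geq3$ players.
\begin{enumerate}
\item In every finite model, it has the same value as the inheritance game with matrices $Q_t$ and the standard allocation.
\item Fix the states, the filtration and the random path of a finite model. For Lebesgue almost every choice of probabilities, each optimal equilibrium of the contract pays, in every state, the same vector as the equilibrium of Theorem \ref{thmdisc} in that inheritance game.
\item If $T\geq2$, the contract is not one-shot.
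\end{enumerate}
\end{theorem}
\begin{proof}
(Statement 1) By Proposition \ref{proplinear}, the values of the subgames in which nobody has quit satisfy \eqref{eqrec} with the matrices $Q_t$. Now apply Theorem \ref{thmdisc}.

(Statement 2) The contract has finitely many strategy profiles. So does the inheritance game with one order per player and date. Each profile of either game gives a payoff map $\Omega\to\R^m$ which does not depend on the probabilities. Two distinct maps have equal expectations only on a null set of probability vectors. Outside these finitely many null sets, the equal expectations given by Statement 1 force equal maps.

(Statement 3) Suppose that the contract is one-shot. Fix $\bm x_0,\ldots,\bm x_{T-1}$, and let $\bm x'$, $\bm d_i'$, $\pi'_\Eset$ and $\Phi'$ refer to date $T-1$. For each non-empty $\Eset\subsetneq\Mset$, we have $\Phi'=\pi'_\Eset$ on the set
\[
\Big\{\bm u-\sum_{i\in\Eset}\ell_i\bm d_i':\ \bm u\in\Hz,\ u_i=x_i'\text{ and }\ell_i>0\text{ for }i\in\Eset,\ u_j>x'_j\text{ for }j\notin\Eset\Big\},
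\]
which is non-empty and open in $\Hz$. Choose a simplex in $\Hz$ whose interior meets all these sets. Consider the models with no information before $T$, in which $\bm P_T$ is a random vertex of the simplex. They are parametrised affinely by the interior point $\bm c=\E\bm P_T$.

Let player 1 be the first to quit, alone, at date $T-2$. By Proposition \ref{proplinear}, the remaining subgame has the value $\psi(\Phi'(\bm c))$, where
\[
\psi(\bm y)=\bm y+(x_{1,T-2}-y_1)\bm d
\]
and $\bm d$ has no zero coordinate. This subgame has only $2^{m-1}$ strategy profiles, and each has an expected payoff which is affine in $\bm c$. At every $\bm c$, one of them attains the value. An open set is not covered by finitely many proper affine subspaces, so each map $\psi\circ\pi'_\Eset$ is one of these $2^{m-1}$ affine maps.

However, the maps $\psi\circ\pi'_\Eset$ are pairwise distinct. The linear part of $\psi$ has kernel $\R\bm d$. The range of the linear part of $\pi'_\Eset$ consists of vectors vanishing on $\Eset$, so it does not contain $\bm d$. Hence the linear part of $\psi\circ\pi'_\Eset$ has kernel $\operatorname{span}\{\bm d_i':i\in\Eset\}$. This kernel determines $|\Eset|$, and it determines $\Eset$ when $|\Eset|\leq m-2$.

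If $\Eset=\Mset\setminus\{j\}$, then $\pi'_\Eset$ is the constant $\bm x'-(\one\cdot\bm x')\one_j$. Two such constants differ by a non-zero multiple of $\one_i-\one_j$. As $m\geq3$, this is not parallel to $\bm d$, so $\psi$ separates them. We have found $2^m-2>2^{m-1}$ distinct maps, a contradiction.
\end{proof}

The theorem makes no claim about degenerate contracts, infinite action sets or mixed strategies.

\appendix
\section{Appendix}

\subsection{Proof of Lemmas \ref{lemhold} and \ref{lemlcp}}\label{appbasic}

\begin{proof}[Proof of Lemma \ref{lemhold}]
Buying $b$ units of tranche $k$ raises $e_k$ by $b$ and lowers $e_l$ by $q_{lk}b$ for $l\neq k$. Selling has the opposite effect.

(1) The holdings converge during the execution of the order, so the amounts $e_k^+$ sold at successive puts tend to zero. By continuity, $e_k\leq0$ in the limit.

(2) The negative excesses in tranche $k$ have the same total size as the positive ones. So a buyer receives at most $e_k^-$ units. His excess in $k$ stays non-positive, and his other excesses do not increase. These properties pass to the limit.

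(3) A player holding $c\one$ has zero excesses, so he neither sells nor buys. After the order $\Mset$, all $e_k\leq0$. Since $\sum_k\nu_ke_k(\bm h)=\bm h\cdot G\bm\nu=0$, all $e_k$ vanish. So $\bm h=Q\bm h$, and $\bm h$ is constant by irreducibility.

(4) Let $j$ be the omitted tranche. The system $c_k=1+\sum_{l\neq j}q_{lk}c_l$, $k\neq j$, has a positive solution. Put
\[
\Psi(\bm h)=\sum_{l\neq j}c_l\,e_l(\bm h)^+,\qquad\text{so that}\quad 0\leq\Psi\leq\sum_{l\neq j}c_l.
\]
By (2), other players' orders do not increase $\Psi$. If the player puts $k\neq j$ and sells $b$ units, $\Psi$ changes by at most $b(-c_k+\sum_{l\neq j}q_{lk}c_l)=-b$. So he sells at most $\sum_{l\neq j}c_l$ in total. Let $C_Q$ be the largest of these bounds over $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemlcp}]
Choose $\bm y$, linear in $(\bm c,\bm x)$, with $\one\cdot\bm y=\one\cdot\bm c$ and $y_k\geq x_k$ on $\Kset$. To do so, add $\one\cdot(\bm c-\bm x)$ to one coordinate of $\bm x$, taken outside $\Kset$ if $\Kset\neq\Mset$. Let $\bm w=B(\bm y-\bm c)+\lambda\bm\nu$, with the least $\lambda\geq0$ for which $\bm w\geq\bm0$. Then $G\bm w=\bm y-\bm c$.

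Start from $\bm\ell^0=\bm0$, keep the coordinates outside $\Kset$ at zero, and iterate
\[
\ell_k^{r+1}=\Big(x_k-c_k+\sum_jq_{jk}\ell_j^r\Big)^+,\qquad k\in\Kset.
\]
The iterates increase. They stay below $\bm w$, because $x_k-c_k+(Q^\top\bm w)_k\leq w_k$ on $\Kset$. Their limit is a fixed point, which is equivalent to \eqref{eqlcp}. It is Borel and bounded by $\bm w$.
\end{proof}

\subsection{Proof of Lemma \ref{lemexist}}\label{appexist}

We use two classical facts.
\begin{itemize}
\item An adapted càdlàg process $H$ of class (D) on $[0,T]$ has a Snell envelope $Z$, the smallest càdlàg supermartingale dominating $H$. It is of class (D), and the increasing process $L$ in its Doob--Meyer decomposition satisfies $\int_{(0,T]}(Z_{t-}-H_{t-})\,dL_t=0$ (El Karoui \cite[Chapter 2]{elk}).
\item The limit of an increasing sequence of non-negative càdlàg supermartingales, dominated by a càdlàg supermartingale, is again a càdlàg supermartingale (Dellacherie and Meyer \cite[VI.18]{dm}).
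\end{itemize}

\begin{proof}[Proof of Lemma \ref{lemexist}]
(Step 1: a step process above the prices) Put $\widetilde{\bm X}=\bm X-\bm P$, which is of class (D). Fix $\delta>0$ and an integer $n$. Let $\theta_0=0$ and
\[
\theta_{i+1}=T\wedge\inf\Big\{t>\theta_i:\max_{k\in\Kset}|\widetilde X_{k,t}-\widetilde X_{k,\theta_i}|\geq\delta/m\Big\}.
\]
The paths are càdlàg, so almost surely $\theta_i=T$ for large $i$.

Define $\bm S^i\in\Hz$ as follows. If $\theta_i=T$, let $\bm S^i=\bm0$. If $\theta_i<T$ and $\Kset=\Mset$, let $\bm S^i=\widetilde{\bm X}_{\theta_i}+(g_{\theta_i}/m)\one$. If $\theta_i<T$ and $\Kset\neq\Mset$, let $S_k^i=\widetilde X_{k,\theta_i}+\delta/m$ on $\Kset$, and give the other coordinates the common value which makes the sum zero.

Let $i^*$ be the first $i$ for which $i=n$, or $\theta_i=T$, or both $\Kset=\Mset$ and $g_{\theta_i}<\delta$. Put $\rho=\theta_{i^*}$. Let $\bm S_t=\bm S^i$ on $[\theta_i,\theta_{i+1})$ for $i<i^*$, and $\bm S_t=\bm S^{i^*}$ on $[\rho,T]$. Then $\bm S$ is adapted and càdlàg, has integrable variation, and satisfies
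\begin{equation}\label{eqS}
S_{k,t}\geq\widetilde X_{k,t},\qquad k\in\Kset,\quad t\leq\rho,\quad t<T.
\end{equation}
When $\Kset=\Mset$, this uses $g_{\theta_i}\geq\delta$ for $i<i^*$, and \eqref{eqorder} at $t=\rho$.

(Step 2: a supersolution) Let $\Lambda_t$ be the total variation of $B\bm S$ on $[0,t]$. The process $\bm J_t=\Lambda_t\bm\nu/\min_k\nu_k-B\bm S_t$ is integrable and non-decreasing, and $G\bm J=-\bm S$. Take càdlàg versions of
\[
\bm\eta_t=\E(\bm S_T\,|\,\Filt_t),\qquad \bm W_t=\E(\bm J_T-\bm J_t\,|\,\Filt_t).
\]
Each $W_k$ is a non-negative supermartingale of class (D) which vanishes on $[\rho,T]$. Moreover $G\bm W=\bm S-\bm\eta$.

(Step 3: coupled Snell envelopes) For a process $\bm Z$ and $k\in\Kset$, put
\[
H_{k,t}(\bm Z)=\Big(\widetilde X_{k,t}-\eta_{k,t}+\sum_jq_{jk}Z_{j,t}\Big)\I_{\{t<\rho\}}.
\]
This is non-decreasing in $\bm Z$ and vanishes at $T$. By \eqref{eqS} and Step 2, $H_k(\bm W)\leq W_k$.

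Let $\bm Z^0=\bm0$. Let $Z_k^{r+1}$ be the Snell envelope of $H_k(\bm Z^r)$ for $k\in\Kset$, and zero otherwise. By induction, $\bm0\leq\bm Z^r\leq\bm Z^{r+1}\leq\bm W$. So the limit $\bm Z$ is a càdlàg supermartingale of class (D), with $Z_k\geq H_k(\bm Z)$ on $\Kset$. Any càdlàg supermartingale above $H_k(\bm Z)$ is above every $Z_k^r$, and hence above $Z_k$. Thus $Z_k$ is the Snell envelope of $H_k(\bm Z)$.

Let $\bm L$ be the increasing process in the Doob--Meyer decomposition of $\bm Z$, and set
\[
\bm U=\bm P+\bm\eta+G\bm Z.
\]
This has the form required in Definition \ref{deflocal}. Before $\rho$ we have $U_k-X_k=Z_k-H_k(\bm Z)$ on $\Kset$. This gives condition 2, and condition 1 for $t<\rho$. At $\rho$ we have $\bm U_\rho=\bm P_\rho+\bm S_\rho$, so \eqref{eqS} gives the rest of condition 1. Condition 3 holds because $\bm\eta$ and $G\bm Z$ lie in $\Hz$, and $\bm S_T=\bm0$ on $\{\rho=T\}$.

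(Step 4: the exit cost) If $\Kset=\Mset$, then $\Gamma_\rho\leq\delta+g_{\theta_n}\I_{\{\theta_n<T\}}$. If $\Kset\neq\Mset$, then $\rho=\theta_n$ and $|\bm U_\rho|\leq3|\bm P_{\theta_n}|+2X^*+2\delta$. The variables $\bm P_{\theta_n}$ are uniformly integrable, and $\mathbb P(\theta_n<T)\to0$. So in both cases $\limsup_n\E\Gamma_\rho\leq\delta$. Take $\delta=\eps/2$ and $n$ large.
\end{proof}

\subsection{Proof of Lemma \ref{lemverify}}\label{appverify}

\begin{proof}
Write $\bm Y=\bm U-\bm X$ and $\delta=\eps/3$.

(Step 1: periods with a tranche far from exercise) Suppose first that $\Kset=\Mset$. Let $\rho_0=\rho\wedge\inf\{t\geq0:g_t\leq\delta\}$ and $\beta_0=0$. If $\beta_i<\rho_0$, then $\one\cdot\bm Y_{\beta_i}=g_{\beta_i}>\delta$. Let $j_i$ be the first index with $Y_{j_i,\beta_i}>\delta/m$, and put
\[
\beta_{i+1}=\rho_0\wedge\inf\{t>\beta_i:Y_{j_i,t}\leq\delta/(2m)\}.
\]
If $\beta_i=\rho_0$, put $\beta_{i+1}=\rho_0$. Since $\bm Y$ is càdlàg, almost surely $\beta_i=\rho_0$ for large $i$.

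If $\Kset\neq\Mset$, simply take $\rho_0=\rho$, $\beta_0=0$, $\beta_i=\rho$ for $i\geq1$, and $j_0\notin\Kset$.

(Step 2: the strategy) Fix $0<\gamma<\delta/(4m)$. Let $\tau_0=0$ and
\begin{gather*}
\Eset_r=\{k\in\Kset:Y_{k,\tau_r}\leq2\gamma\},\\
\tau_{r+1}=\rho_0\wedge\inf\{t>\tau_r:Y_{k,t}\leq\gamma\text{ for some }k\in\Kset\setminus\Eset_r\}.
\end{gather*}
These times increase strictly until they reach $\rho_0$, and they reach it after finitely many steps almost surely. For integers $n_1,n_2\geq1$, put $\sigma=\beta_{n_1}\wedge\tau_{n_2}$.

For each $r<n_2$, the player submits $\Eset_r$ at $\tau_r$ if $\tau_r<\sigma$, and the empty order at $\sigma$ otherwise. If $\Kset=\Mset$, he finally submits $\Mset$ at $\sigma$.

(Step 3: the play before $\sigma$) Let the other players use any strategies. Summation by parts gives
\begin{align*}
\bm h_{\sigma-}\cdot\bm U_\sigma-\sum_{t<\sigma}\Delta\bm h_t\cdot\bm X_t
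={}&\bm h\cdot\bm U_0+\int_{(0,\sigma]}\bm h_{t-}\cdot d\bm N_t\\
&-\sum_{k\in\Kset}\int_{(0,\sigma]}e_k(\bm h_{t-})\,dL_{k,t}+\sum_{t<\sigma}\Delta\bm h_t\cdot\bm Y_t.
\end{align*}

The intervals $(\tau_r,\tau_{r+1}\wedge\sigma]$ with $\tau_r<\sigma$ cover $(0,\sigma]$. Consider one of them. If $k\in\Eset_r$, then $e_k(\bm h_{t-})\leq0$ on it, by Lemma \ref{lemhold}(1) and (2). If $k\in\Kset\setminus\Eset_r$, then $Y_{k,t-}\geq\gamma$ on it, so $dL_k$ gives it no mass. Hence every integral against $L_k$ is non-positive.

In the last sum, purchases contribute a non-negative amount, and each unit sold contributes at least $-2\gamma$. The player's orders during $[\beta_i,\beta_{i+1}\wedge\sigma)$ all omit $j_i$. Indeed, either $j_i\notin\Kset$, or $Y_{j_i}>\delta/(2m)>2\gamma$ there. By Lemma \ref{lemhold}(4), he sells at most $n_1C_Q$ units before $\sigma$. Therefore
\begin{equation}\label{eqbefore}
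\bm h_{\sigma-}\cdot\bm U_\sigma-\sum_{t<\sigma}\Delta\bm h_t\cdot\bm X_t\geq\bm h\cdot\bm U_0+\int_{(0,\sigma]}\bm h_{t-}\cdot d\bm N_t-2\gamma n_1C_Q.
\end{equation}

(Step 4: the play from $\sigma$ on) On $\{\sigma=T\}$, the left side of \eqref{eqbefore} is $\Pi$. Now let $\sigma<T$.

If $\Kset=\Mset$, then Lemma \ref{lemhold}(3) shows that $\bm h_t$ is a fixed multiple of $\one$ for $t\geq\sigma$. Since $\one\cdot\bm U_\sigma=\one\cdot\bm P_\sigma$, the difference between $\Pi$ and the left side of \eqref{eqbefore} is
\[
\Delta\bm h_\sigma\cdot\bm Y_\sigma+\bm h_\sigma\cdot(\bm P_T-\bm P_\sigma)\geq-g_\sigma+\bm h_\sigma\cdot(\bm P_T-\bm P_\sigma).
\]
In this case put $\bm M_t=\bm N_{t\wedge\sigma}+\bm P_t-\bm P_{t\wedge\sigma}$.

If $\Kset\neq\Mset$, the player sells nothing from $\sigma$ on, so he buys at most one unit of each tranche. The same difference is then at least $-|\bm U_\sigma|-|\bm P_T|-X^*$. In this case put $\bm M_t=\bm N_{t\wedge\sigma}$.

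In both cases the required inequality holds with $R=2\gamma n_1C_Q+\Gamma_\sigma$.

(Step 5: the constants) If $\rho_0<\rho$, then $g_{\rho_0}\leq\delta$ by right continuity. Hence
\[
\Gamma_\sigma\leq\Gamma_\rho+\delta+\Gamma_\sigma\I_{\{\sigma<\rho_0\}}.
\]
The exit costs at all stopping times up to $\rho$ form a uniformly integrable family. So there is $\alpha>0$ such that the last term has mean at most $\eps/3$ whenever $\mathbb P(\sigma<\rho_0)\leq2\alpha$.

The times $\beta_i$ do not depend on $\gamma$. First choose $n_1$ with $\mathbb P(\beta_{n_1}<\rho_0)\leq\alpha$. Then choose $\gamma$ with $2\gamma n_1C_Q\leq\eps/3$. Finally choose $n_2$ with $\mathbb P(\tau_{n_2}<\rho_0)\leq\alpha$. This gives $\E R\leq\E\Gamma_\rho+\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{proplinear}}\label{applinear}

Write $\bm x=\bm x_t$. The \emph{stage game} at date $t$ pays $\bm A^\Eset$ when the set $\Eset$ quits. Since the contract is solvable, all value vectors lie in $\Hz$, and so do all the $\bm A^\Eset$. By Rule 2 of Definition \ref{defcontract}, $A_k^\Eset=x_k$ for $k\in\Eset\subsetneq\Mset$, and $\bm A^\Mset\geq\bm x$. Three lemmas come first.

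\begin{lemma}\label{lemstage}
If $\Eset$ is a Nash equilibrium of the stage game, then the value at date $t$ is $\bm A^\Eset$. If moreover $j\notin\Eset$ and $A_j^{\Eset\cup\{j\}}<A_j^\Eset$, then $A_j^{\Eset'}\geq A_j^\Eset$ for all $\Eset'\not\ni j$.
\end{lemma}
\begin{proof}
By dynamic programming for each player's maximin problem, the value $\bm v$ at date $t$ is the vector of maximin values of the stage game. A Nash equilibrium pays each player at least his maximin value, so $\bm A^\Eset\geq\bm v$. Both vectors lie in $\Hz$, so they are equal. In the second claim, quitting does not guarantee $v_j$, so staying must.
\end{proof}

It follows that $\bm C$ takes every value $\bm c\in\Hz$. Indeed, take $\bm P_T=\bm c$ and let all exercise prices after $t$ equal $\bm c-\one$. By backward induction, $\emptyset$ is a Nash equilibrium at each later date, and the value is $\bm c$.

Finitely many continuations can be \emph{mixed}, by drawing one at random and revealing the draw at date $t+1$. Each $\bm A^\Eset$ is affine under mixing.

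\begin{lemma}\label{lemaffine}
Let $f$ be a real function of the continuation which is affine under mixing, and let $\phi$ be a non-constant affine function of $\bm C$. Let $O$ be an open subset of $\Hz$ containing a zero of $\phi$. If $0\leq f\leq\phi$ whenever $\bm C\in O$ and $\phi>0$, then $f=q\phi$ in all continuations, for a constant $q\geq0$.
\end{lemma}
\begin{proof}
Choose $\mu_0$ with $\bm C(\mu_0)\in O$ and $\phi(\mu_0)=0$, and choose $\mu_+$ with $\phi(\mu_+)>0$. Let $\mu$ be any continuation with $\phi(\mu)=0$. For small $a\geq0$ and $b>0$, mixing gives
\[
0\leq(1-a-b)f(\mu_0)+af(\mu)+bf(\mu_+)\leq b\phi(\mu_+).
\]
Letting $b\to0$ shows that $(1-a)f(\mu_0)+af(\mu)=0$ for all small $a$. So $f(\mu)=0$.

Now let $\phi(\mu)>0>\phi(\mu')$. Some mixture of $\mu$ and $\mu'$ has $\phi=0$, and hence $f=0$. This gives $f(\mu)/\phi(\mu)=f(\mu')/\phi(\mu')$. Since $\phi$ takes both signs, the ratio is a constant $q$. It is non-negative because $\phi$ is positive somewhere on $O$.
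\end{proof}

\begin{lemma}\label{lemsign}
Let $Q_t$ be irreducible and $\Eset\subsetneq\Mset$. Let $\bm c=\bm u-\sum_{i\in\Eset}\ell_i\bm d_i$, where $u_i=x_i$ and $\ell_i\geq0$ on $\Eset$. Then $[\pi_{\Eset\setminus\{k\}}(\bm c)]_k\leq x_k$ for each $k\in\Eset$.
\end{lemma}
\begin{proof}
Put $\Eset'=\Eset\setminus\{k\}$ and $\bm\lambda=(I-Q_{\Eset'\Eset'}^\top)^{-1}(q_{ki})_{i\in\Eset'}\geq\bm0$, with $Q=Q_t$. The vector $\bm z=\bm d_k+\sum_{i\in\Eset'}\lambda_i\bm d_i$ vanishes on $\Eset'$, is non-positive outside $\Eset$, and lies in $\Hz$. So $z_k\geq0$. The claim follows from $\pi_{\Eset'}(\bm c)=\bm u-\ell_k\bm z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proplinear}]
Let $\Eset'=\Eset\cup\{l\}\subsetneq\Mset$ with $l\notin\Eset$. Assume either that $\Eset=\emptyset$, or that $Q_t$ is irreducible and the formula $\bm A^{\mathcal B}=\pi_{\mathcal B}(\bm C)$ is known for all $|\mathcal B|\leq|\Eset|$. Put $\phi=A_l^\Eset-x_l$ and
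\[
O=\Big\{\bm u-\sum_{i\in\Eset}\ell_i\bm d_i:\ \bm u\in\Hz,\ u_i=x_i\text{ and }\ell_i>0\text{ for }i\in\Eset,\ u_j>x_j\text{ for }j\notin\Eset'\Big\}.
\]
This set is open in $\Hz$, and for $\bm C\in O$ we have $\bm A^\Eset=\bm u$. Since $\Eset'\neq\Mset$ and $\one\cdot\bm x<0$, the function $\phi$ is non-constant and has a zero in $O$.

Suppose that $\bm C\in O$ and $\phi>0$. No player in $\Eset$ gains by staying, by Lemma \ref{lemsign}. Every $j\notin\Eset$ loses strictly by quitting, since $A_j^{\Eset\cup\{j\}}=x_j<u_j$. So Lemma \ref{lemstage} gives
\[
f_j:=A_j^{\Eset'}-A_j^\Eset\geq0,\qquad j\notin\Eset'.
\]
These differences add up to $\phi$, because $\bm A^{\Eset'}-\bm A^\Eset$ lies in $\Hz$, vanishes on $\Eset$ and equals $-\phi$ at $l$. Lemma \ref{lemaffine} now applies to each $f_j$. So there are constants $q_j\geq0$ with sum one such that, in every continuation,
\begin{equation}\label{eqstep}
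\bm A^{\Eset'}=\bm A^\Eset+(x_l-A_l^\Eset)\Big(\one_l-\sum_{j\notin\Eset'}q_j\one_j\Big).
\end{equation}

For $\Eset=\emptyset$, this defines row $l$ of $Q_t$ and proves the first claim. The row is unique because $\bm C$ takes all values in $\Hz$.

Now let $Q_t$ be irreducible and $|\Eset'|\geq2$. By \eqref{eqstep}, $\bm A^{\Eset'}$ is a function of $\pi_{\Eset'\setminus\{l\}}(\bm C)$, and this is so for every $l\in\Eset'$. Hence it is a function of $\bm C$ which is unchanged when a multiple of any $\bm d_k$, $k\in\Eset'$, is added to $\bm C$. It equals $\bm C$ whenever $\bm C$ agrees with $\bm x$ on $\Eset'$, again by \eqref{eqstep}. Therefore $\bm A^{\Eset'}=\pi_{\Eset'}(\bm C)$. Induction on $|\Eset'|$ gives this for all proper subsets.

Finally, let $\bm u=\Phi_{\bm x}(\bm C)$, with multipliers $\ell_k$ as in \eqref{eqlcp}, and let $\Eset=\{k:\ell_k>0\}$. Since $\one\cdot\bm u=0>\one\cdot\bm x$, we have $\Eset\neq\Mset$. So $\bm A^\Eset=\pi_\Eset(\bm C)=\bm u$. By Lemma \ref{lemsign}, no player in $\Eset$ gains by staying. A player $j\notin\Eset$ who quits receives $x_j\leq u_j$ if $\Eset\cup\{j\}\neq\Mset$, and at most $-\sum_{k\neq j}x_k=u_j$ otherwise. Thus $\Eset$ is a Nash equilibrium of the stage game, and the value is $\bm u$ by Lemma \ref{lemstage}.
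\end{proof}

\end{document}
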